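# Combining and scaling search directions in an unknown metric

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether bad scaling is an intrinsic obstacle in unconstrained nonconvex optimization. We consider a function that is bounded below and whose gradient and Hessian are globally Lipschitz continuous in an unknown metric, with eigenvalues between $1/\kappa$ and $\kappa$. We seek a point satisfying approximate second-order conditions in that same metric. The usual complexity bounds for this task grow as a power of $\kappa$. We give a randomized algorithm that succeeds with probability at least $9/10$. Its expected cost, in exact real arithmetic, is polynomial in $\log\kappa$, the dimension, the Lipschitz constants, the initial optimality gap and the inverse tolerances. It uses only function values and upper bounds on these parameters. As a consequence, smooth strict saddle problems remain solvable in polynomial time after an unknown, exponentially ill-conditioned linear change of variables. The polynomial has high degree, and no practical efficiency is claimed.

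**Keywords** Scaling · Negative curvature · Nonconvex optimization · Worst-case complexity

**AMS Subject Classification** 65K05 · 90C26 · 90C56 · 90C60

## 1 Introduction

We consider the computation of approximate second-order critical points for

$$\min_x f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable and possibly nonconvex. Its gradient and Hessian are denoted by $g$ and $H$.

The Newton direction is unaffected by a linear change of variables. The gradient and eigenvector directions that safeguard it on nonconvex problems, as in Moré and Sorensen [15], depend on a choice of metric. Avelino, Moguerza, Olivares and Prieto [1] argued that such directions must be scaled before they are combined. They computed one scale factor for each direction and reported clear numerical gains. Their work raises a more basic question: how much bad scaling can an algorithm correct by itself?

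We study this question when the right scaling is an arbitrary unknown matrix. Let $M$ be positive definite and write $\|u\|_M=(u^TMu)^{1/2}$. Suppose that, for all $x,y,u$,

$$|u^TH(x)u|\le L_1\|u\|_M^2,\qquad |u^T(H(y)-H(x))u|\le L_2\|y-x\|_M\|u\|_M^2. \tag{2}$$

Given tolerances $\varepsilon_g>0$ and $0<\varepsilon_H\le L_1$, we call $y$ *critical in the metric $M$* if

$$\|g(y)\|_{M^{-1}}\le\varepsilon_g,\qquad H(y)\succeq-\varepsilon_H M. \tag{3}$$

The algorithm is told that $\kappa^{-1}I\preceq M\preceq\kappa I$, but it is not given $M$. If $f(x)=F(Ax)$ and $M=A^TA$, then (2) and (3) are the standard assumptions and termination conditions for $F$.

When $M$ is known, cubic regularization attains (3) in $O(1+\Delta(L_2^{1/2}\varepsilon_g^{-3/2}+L_2^2\varepsilon_H^{-3}))$ iterations, where $\Delta$ is the initial optimality gap; see Nesterov and Polyak [16] and Cartis et al. [4]. If the method is run in the Euclidean norm instead, converting the constants and tolerances multiplies the two main terms by $\kappa^{3/2}$ and $\kappa^6$. Powers of $\kappa$ appear in the same way for perturbed gradient descent [11], for the parameter-free method of Fang et al. [5], and for the method of He and Zhang [9], which exploits additional smoothness.

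For convex problems, a logarithmic dependence on the conditioning is classical, through the ellipsoid method or through random walks with rounding (see Kalai and Vempala [12]). Jambulapati et al. [10] compute nearly optimal diagonal scalings for linear systems, and Kunstner et al. [13] learn diagonal scalings for strongly convex functions. These arguments rely on convexity. An indefinite Hessian says much less about the metric: the Hessian of $x_1x_2$ satisfies (2) with $L_1=1$ for every $M=\operatorname{diag}(t,1/t)$, $t>0$.

Our main result, Theorem 1, shows that (3) can nevertheless be attained at a cost polynomial in $\log\kappa$ and the other parameters. We know of no earlier bound of this kind for second-order critical points of nonconvex functions. The algorithm does not identify $M$. It moves along random combinations of $n$ directions and adjusts their scaling from observed function values.

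Several ingredients are borrowed.

- The acceptance test is that of Metropolis et al. [14]. Adapting the proposal covariance is a standard idea [7, 8], and our update resembles those of natural evolution strategies [18].
- Zhang et al. [19] showed that Langevin dynamics reaches second-order critical points in a given metric. Balasubramanian et al. [2] used the decrease of relative entropy to bound a stationarity measure without proving mixing.
- We use Gaussian integration by parts and nearly exchangeable pairs in the spirit of Stein [17], and a trace and determinant argument in the spirit of Byrd and Nocedal [3].

The new steps are Proposition 1 and Lemma 5. The first derives (3) from approximate reversibility of the search, although $f$ may be extremely rough in the metric being used. The second shows that our update produces a scaling for which this conclusion applies.

Section 2 describes the algorithm, and Sect. 3 proves the complexity bound. Section 4 gives consequences and a comparison with a trust-region method. Section 5 closes with some comments.

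## 2 General description of the algorithm

The inputs are $x_0$, the tolerances, and the bounds $L_1,L_2>0$, $\Delta\ge0$ and $\kappa\ge1$. Define

$$\omega=\frac{L_1}{\varepsilon_H},\qquad \Lambda=200+20\log(n\kappa\omega),\qquad \beta=10^8\Big(\frac{nL_1}{\varepsilon_g^2}+\frac{n^2L_2^2}{\varepsilon_H^3}\Big),\qquad b=\beta L_1, \tag{4}$$

$$\tau=\frac{10^{-10}}{n^3\Lambda^4\omega},\qquad \lambda=\frac{\tau}{16n\Lambda^2},\qquad m=\frac{16\cdot10^6\,n\Lambda^3}{\tau^2},\qquad T=\Big\lceil\frac{\beta\Delta}{n\Lambda}+\frac{200\Lambda}{\lambda\tau}\Big\rceil. \tag{5}$$

The constants have not been optimized. We work with $V=\beta f$ and the truncation

$$c(t)=\max(-\Lambda,\min(t,1)).$$

Iteration $k$ uses a positive definite scaling matrix with Cholesky factorization $B_k=R_k^TR_k$. The $n$ available directions are the columns of $R_k^{-1}$. They are combined as

$$d=sR_k^{-1}\xi,\qquad \xi\sim N(0,I). \tag{6}$$

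We call $d$ a *full direction* if $s=1$, and a *short direction* if $s=e^{-t}$ with $t$ uniform on $[0,\Lambda]$. All random draws use fresh randomness. The method is given in Table 1.

**Table 1** Description of the algorithm

| Step | Operation |
|---|---|
| 0 | **[Initialization]** Set $B_0=(b/\kappa)I$. Perform Steps 1–4 for $k=0,\dots,T-1$. |
| 1 | **[Perturbation]** Set $u=x_k+(b\kappa)^{-1/2}\xi$, with $\xi\sim N(0,I)$. |
| 2 | **[Combination]** Draw $\ell\in\{0,1,\dots\}$ from the geometric distribution with mean $m$. Repeat $\ell$ times: draw a full or a short direction $d$, each with probability $1/2$, and replace $u$ by $u+d$ with probability $\frac12\min(1,e^{V(u)-V(u+d)})$. Then set $z_k=u$. |
| 3 | **[Scaling]** Draw a short direction $d=sR_k^{-1}\xi$. Set $\zeta=\Lambda+c(V(z_k+d)-V(z_k))$ and compute $B_{k+1}$ from (7). |
| 4 | **[New iterate]** Set $x_{k+1}=z_k$. |
| 5 | **[Output]** Draw $K$ uniformly from $\{0,\dots,T-1\}$. Return $\hat y=z_K+R_K^{-1}\xi$, with $\xi\sim N(0,I)$. |

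The scaling update is

$$B_{k+1}=R_k^T(I+\lambda W_k)R_k+\frac{\lambda b}{\kappa}I,\qquad W_k=\zeta(\xi\xi^T-I)-\tau I. \tag{7}$$

The term $\zeta(\xi\xi^T-I)$ estimates an averaged, truncated Hessian. The term $-\tau I$ slowly lengthens all directions, so that unnecessary reductions are eventually undone. Since $0\le\zeta\le\Lambda+1$, we have

$$\lambda W_k\succeq-\tfrac12I,\qquad B_k\succeq(\lambda b/\kappa)I\qquad\text{for all }k. \tag{8}$$

## 3 Convergence properties

We make the following assumptions.

**A1** The function $f$ is twice continuously differentiable, and $f(x_0)-\inf f\le\Delta$.

**A2** Conditions (2) hold on $\mathbb R^n$ for a matrix $M$ with $\kappa^{-1}I\preceq M\preceq\kappa I$.

**Theorem 1** *Under Assumption A1, for each matrix $M$ satisfying A2, the output $\hat y$ satisfies (3) with probability at least $9/10$. The expected number of evaluations of $f$ is at most*

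$$C\Big(\Lambda^{10}\omega^2\Delta\Big(\frac{n^7L_1}{\varepsilon_g^2}+\frac{n^8L_2^2}{\varepsilon_H^3}\Big)+\Lambda^{22}\omega^4n^{14}\Big), \tag{9}$$

*where $C$ is an absolute constant, $\omega=L_1/\varepsilon_H$ and $\Lambda=O(\log(2n\kappa\omega))$.*

We first give sufficient conditions for a random point to be critical. Sections 3.1 and 3.2 show that Steps 2 and 3 enforce these conditions, and Sect. 3.3 combines the estimates. Throughout, $M$ is fixed and $|\cdot|$ is the Euclidean norm.

Let $z$ have density $\mu$, and let $d$ be independent of $z$ with an even density $q$. Write

$$y=z+d,\qquad D=V(y)-V(z),\qquad a(D)=\min(1,e^{-D}).$$

Define the flow $J(z,y)=\mu(z)q(y-z)a(D)$, its reverse $J^*(z,y)=J(y,z)$, and the *imbalance*

$$\mathcal E(\mu,q)=\iint\big(\sqrt J-\sqrt{J^*}\big)^2\,dz\,dy.$$

The imbalance is convex in $\mu$, because $(\sqrt u-\sqrt v)^2$ is jointly convex in $u,v\ge0$.

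**Lemma 1** *Suppose that $\mathcal E(\mu,q)\le\eta$.*

*(i) For $t>0$, $\ \mathbb P(D\le-t)^{1/2}\le(e^{-t}\,\mathbb P(D\ge t))^{1/2}+\sqrt\eta$.*

*(ii) If $|F(z,y)|\le G(y-z)$ for an even function $G$, then*
$$\big|\mathbb E[a(D)(F(z,y)-F(y,z))]\big|\le2\big(\eta\,\mathbb E\,G(d)^2\big)^{1/2}.$$

*(iii) $(1-e^{-1})\,\mathbb P(D\ge1)\le\mathbb E\,c(D)+\Lambda\sqrt\eta$.*

*Proof* On the set $\{D\le-t\}$, the integral of $J$ is $\mathbb P(D\le-t)$, and that of $J^*$ is $\mathbb E[e^{-D}1_{\{D\ge t\}}]$. The triangle inequality in $L^2$ gives (i).

The expectation in (ii) equals $\iint F(\sqrt J+\sqrt{J^*})(\sqrt J-\sqrt{J^*})$. The bound follows from the Cauchy–Schwarz inequality and $a\le1$.

For (iii), take $F=-\max(-\Lambda,\min(D,\Lambda))$. It changes sign when $z$ and $y$ are exchanged, so (ii) gives $\mathbb E[a(D)F]\le\Lambda\sqrt\eta$. The sum $c(D)+a(D)F$ is zero for $D\le0$ and nonnegative for $0<D<1$. For $D\ge1$ it is at least $1-De^{-D}\ge1-e^{-1}$. Taking expectations proves (iii). □

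The next result is the basis of the analysis.

**Proposition 1** *Assume A2. Let $B\succ0$, let $q$ be the density of $N(0,B^{-1})$, and suppose that $\mathcal E(\mu,q)\le\eta$. Set*

$$\Theta=\operatorname{tr}(M^{-1}B),\qquad p=\mathbb P(D\ge1),\qquad \Gamma=6\sqrt{n\eta}+\sqrt{2\Lambda}\,p+e^{-\Lambda}.$$

*Then*

$$\mathbb P\big(y\text{ violates }(3)\big)\le0.01+2p+2\eta+8\Gamma\sqrt{\frac{\Theta}{\beta\varepsilon_H}}. \tag{10}$$

*Proof* Let $w(t)=\min(e,e^{-t})$. We first show that every Lipschitz vector field $\phi$ with $\|\phi\|_M\le1$ satisfies

$$\mathbb E\Big[w(D)\Big(1_{\{D>-1\}}\nabla V(y)^T\phi(y)-\operatorname{div}\phi(y)\Big)\Big]\le\Gamma\sqrt\Theta. \tag{11}$$

Given $z$, the point $y$ is Gaussian, and $w'(t)=-w(t)1_{\{t>-1\}}$ for $t\ne-1$. Integration by parts in $y$ therefore shows that the left side of (11) equals $-\mathbb E[w(D)\,d^TB\phi(y)]$.

Let $F(z,y)=(w(D)/a(D))\,d^TB\phi(y)$. Since $w/a\le e$ and $B\preceq\Theta M$, we have $|F|\le e\sqrt\Theta\,\|d\|_B$. Also $\mathbb E\|d\|_B^2=n$, and direct substitution gives

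$$a(D)F(y,z)=-\chi(D)\,d^TB\phi(z),\qquad \chi(t)=\min(1,e^{1-t}).$$

By Lemma 1(ii),

$$\big|\mathbb E[w(D)\,d^TB\phi(y)]\big|\le2e\sqrt{n\eta\Theta}+\big|\mathbb E[\chi(D)\,d^TB\phi(z)]\big|.$$

Given $z$, the variable $N=d^TB\phi(z)$ is centered normal with variance at most $\Theta$. We may thus replace $\chi$ by $\chi-1$ in the last term, which is then at most $\mathbb E[1_{\{D\ge1\}}|N|]$. Splitting at $|N|=\sqrt{2\Lambda\Theta}$ bounds this by $\sqrt\Theta(\sqrt{2\Lambda}\,p+e^{-\Lambda})$. This proves (11).

We apply (11) to two fields. Both depend on $M$, which is permissible because the algorithm does not use them. Let $\mathcal G=\{|D|<1\}$, and note that $w(D)\ge e^{-1}$ on $\mathcal G$.

*Large gradients.* Take $\phi=M^{-1}g/\nu$, with $\nu=(\varepsilon_g^2+\|g\|_{M^{-1}}^2)^{1/2}$. Then

$$\operatorname{div}\phi=\frac{\operatorname{tr}(HQ)}{\nu},\qquad Q=M^{-1}-\frac{M^{-1}gg^TM^{-1}}{\nu^2}.$$

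Since $0\preceq Q\preceq M^{-1}$, it follows that $\operatorname{div}\phi\le nL_1/\varepsilon_g$. The quantity $\nabla V^T\phi=\beta\|g\|^2_{M^{-1}}/\nu$ is nonnegative, and it is at least $\beta\varepsilon_g/\sqrt2$ where $\|g\|_{M^{-1}}>\varepsilon_g$. From (4) we have $\beta\varepsilon_g\ge\sqrt{\beta L_1}\ge\sqrt{\beta\varepsilon_H}$. Hence (11) gives

$$\mathbb P\big(\mathcal G,\ \|g(y)\|_{M^{-1}}>\varepsilon_g\big)\le\frac{e\sqrt2}{\beta\varepsilon_g}\Big(\frac{enL_1}{\varepsilon_g}+\Gamma\sqrt\Theta\Big)\le10^{-6}+4\Gamma\sqrt{\frac{\Theta}{\beta\varepsilon_H}}. \tag{12}$$

*Negative curvature.* Let $r=\varepsilon_H/(4L_2)$ and $\gamma=\varepsilon_H/2$. Let $\mathcal C$ be the open set of points $x$ at which some $v$ with $\|v\|_M=1$ has $v^TH(x)v<-3\varepsilon_H/4$. Choose such a vector $v(x)$ measurably, for instance as the first suitable member of a dense sequence in the unit sphere of $\|\cdot\|_M$.

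Whenever $\|y-x\|_M\le r$, condition (2) has two consequences:

- if $x\in\mathcal C$, then $v(x)^TH(y)v(x)\le-\gamma$;
- if $H(y)\not\succeq-\varepsilon_HM$, then $x\in\mathcal C$.

Let $\rho$ be the probability density proportional to $\max(0,r-\|u\|_M)$. It satisfies $\int\|\nabla\rho\|_{M^{-1}}=(n+1)/r\le2n/r$. Define

$$\phi(y)=\int_{\mathcal C}\rho(y-x)\tanh(t)\,v(x)\,dx,\qquad t=t(x,y)=\sqrt{\beta/\gamma}\;v(x)^Tg(y).$$

This field is Lipschitz and has $\|\phi\|_M\le1$. Using the first consequence above in the second line, we obtain

$$\begin{aligned}\nabla V(y)^T\phi(y)&=\sqrt{\beta\gamma}\int_{\mathcal C}\rho(y-x)\,t\tanh t\,dx,\\ -\operatorname{div}\phi(y)&\ge\sqrt{\beta\gamma}\int_{\mathcal C}\rho(y-x)\operatorname{sech}^2t\,dx-\frac{2n}r.\end{aligned}$$

Both integrands are nonnegative, and $t\tanh t+\operatorname{sech}^2t\ge1$. The expression multiplying $w(D)$ in (11) is therefore always at least $-2n/r$. By the second consequence, it is at least $\sqrt{\beta\gamma}-2n/r$ when $D>-1$ and $H(y)\not\succeq-\varepsilon_HM$. Thus

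$$\mathbb P\big(\mathcal G,\ H(y)\not\succeq-\varepsilon_HM\big)\le\frac{e}{\sqrt{\beta\gamma}}\Big(\frac{2en}{r}+\Gamma\sqrt\Theta\Big)\le\frac{84\,nL_2}{\sqrt{\beta\varepsilon_H^3}}+4\Gamma\sqrt{\frac{\Theta}{\beta\varepsilon_H}}. \tag{13}$$

By (4), the first term on the right is at most $0.0084$.

Finally, Lemma 1(i) gives $\mathbb P(D\le-1)\le p+2\eta$, so $\mathcal G$ fails with probability at most $2p+2\eta$. Adding this to (12) and (13) proves (10). □

We must therefore control the imbalance $\eta$, the probability $p$ of a large increase, and the size $\Theta$ of the scaling relative to $M$.

Let $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on the history at the start of iteration $k$. Given this history, let $\mu$ be the density of $z_k$. Let $q_{\rm f},q_{\rm s}$ be the densities of a full and a short direction, and $D_{\rm f},D_{\rm s}$ the corresponding changes of $V$ from $z_k$. Set

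$$\eta_k=\mathcal E(\mu,q_{\rm f})+\mathcal E(\mu,q_{\rm s}),\qquad p_k=\mathbb P_k(D_{\rm f}\ge1),\qquad \Theta_k=\operatorname{tr}(M^{-1}B_k).$$

A bar denotes an average over the run, as in $\bar\eta=T^{-1}\sum_{k<T}\mathbb E\,\eta_k$.

We also need some bounds on the parameters. With $\alpha=\log(n\kappa\omega)\ge0$,

$$\log(\kappa^2\tau^{-4})\le93+12\alpha+16\log\Lambda\le178+14\alpha\le\Lambda.$$

Together with (5), this yields

$$1+\log\frac{(m+1)\kappa}{\sqrt\lambda}\le\Lambda,\qquad e^{(1-\Lambda)/2}\le\frac{\tau}{1000\Lambda},\qquad \log\frac{600\Lambda\kappa^2}{\tau}\le\Lambda,\qquad \kappa^2e^{-2\Lambda}\le\lambda\tau. \tag{14}$$

### 3.1 The combination step

The search in Step 2 need not approach a limiting distribution. We only need its imbalance to be small on average.

**Lemma 2** *Under A1 and A2, $\sqrt{\bar\eta}\le\tau/(1000\Lambda)$.*

*Proof* Condition on the start of iteration $k$. Let $\mu_j$ be the density of $u$ after $j$ repetitions in Step 2. It is positive and bounded, and it has finite second moments. Hence

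$$\mathcal F_j=\int V\mu_j+\int\mu_j\log\mu_j$$

is finite, with both integrals converging absolutely.

Let $P$ be the transition kernel of one repetition, $\pi=e^{-V}$, and $r_j=\mu_j/\pi$. The kernel is reversible with respect to $\pi$, whether or not $\pi$ is integrable. It follows that $r_{j+1}=Pr_j$ and

$$\mathcal F_j-\mathcal F_{j+1}=\int\pi\,\big[P(r_j\log r_j)-(Pr_j)\log(Pr_j)\big].$$

For a positive random variable $X$, the inequality $\log t\ge2(1-t^{-1/2})$ gives

$$\mathbb E\Big[X\log\frac X{\mathbb EX}\Big]\ge2\big(\mathbb EX-\sqrt{\mathbb EX}\,\mathbb E\sqrt X\big)\ge\operatorname{Var}\sqrt X.$$

Moreover, $P(z,\cdot)$ has mass at least $1/2$ at $z$. The variance of $\sqrt{r_j}$ under this measure is thus at least $\frac12\int(\sqrt{r_j(y)}-\sqrt{r_j(z)})^2P(z,dy)$. Away from $z$, the kernel has density $\frac14(q_{\rm f}+q_{\rm s})(y-z)\,a(D)$. Since $\pi(z)a(D)=\min(\pi(z),\pi(y))$, we obtain

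$$\mathcal F_j-\mathcal F_{j+1}\ge\tfrac18\big(\mathcal E(\mu_j,q_{\rm f})+\mathcal E(\mu_j,q_{\rm s})\big).$$

The geometric distribution satisfies $\mathbb P(\ell>j)=m\,\mathbb P(\ell=j)$. As $\mu=\sum_j\mathbb P(\ell=j)\mu_j$, convexity of the imbalance gives

$$\eta_k\le\frac8m\sum_{j\ge0}\mathbb P(\ell>j)(\mathcal F_j-\mathcal F_{j+1})=\frac8m\big(\mathcal F_0-\mathbb E_k\mathcal F_\ell\big). \tag{15}$$

To bound the right side, let $\sigma^2=1/(b\kappa)$. Since $\nabla^2V\preceq b\kappa I$, we have $\int V\mu_0\le V(x_k)+n/2$. By (8), $B_k^{-1}\preceq(\kappa^2\sigma^2/\lambda)I$, so the triangle inequality gives

$$\int|u-x_k|^2\mu_j(u)\,du\le n\sigma^2(j+1)^2\kappa^2/\lambda.$$

An isotropic Gaussian maximizes entropy for a given second moment. The entropy of $\mu_j$ therefore exceeds that of $\mu_0$ by at most $n\log((j+1)\kappa/\sqrt\lambda)$. Jensen's inequality, (14) and (15) now give

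$$\eta_k\le\frac8m\big(V(x_k)-\mathbb E_kV(z_k)+n\Lambda\big).$$

We take expectations and sum over $k$, using $V(x_{k+1})\le V(z_k)$ and A1. This yields

$$\bar\eta\le\frac8m\Big(\frac{\beta\Delta}T+n\Lambda\Big)\le\frac{16n\Lambda}m=\Big(\frac{\tau}{1000\Lambda}\Big)^2.\qquad\square$$

### 3.2 The scaling step

Truncating a function from above preserves an upper bound on its curvature. Truncating it from below does not, and the next lemma bounds the resulting error.

**Lemma 3** *Let $h:\mathbb R\to\mathbb R$ be twice continuously differentiable with $h''\le\theta$, where $\theta>0$. For a standard normal variable $t$,*

$$\mathbb E[(t^2-1)\,c(h(t))]\le5\Lambda\big(\theta+\mathbb P(h(t)\le1-\Lambda)^{1/2}\big).$$

*Proof* The function $h_0(t)=\min(1,h(t)-\theta t^2/2)$ is concave. Let $h_1=\max(h_0,-\Lambda)$. Since $|c(h)-h_1|\le\theta t^2/2$, replacing $c(h)$ by $h_1$ changes the expectation by at most $\sqrt6\,\theta/2$.

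Let $S$ be the interval $\{h_0>-\Lambda\}$, and let $\delta=\mathbb P(t\notin S)$. By Markov's inequality for $t^4$,

$$\delta\le\mathbb P(h(t)\le1-\Lambda)+\mathbb P(\theta t^2>2)\le\mathbb P(h(t)\le1-\Lambda)+3\theta^2/4.$$

It therefore suffices to prove that $\mathbb E[(t^2-1)h_1]\le2(\Lambda+1)\sqrt\delta$.

- Suppose that $\delta\ge1/8$. The function $h_1$ takes values in $[-\Lambda,1]$. Subtracting the midpoint of this interval and applying Cauchy–Schwarz bounds the expectation by $(\Lambda+1)/\sqrt2\le2(\Lambda+1)\sqrt\delta$.
- Suppose that $\delta<1/8$. Then $[-1,1]\subset S$, because $\mathbb P(t>1)>1/8$. A supergradient $\nu$ of $h_0$ at zero thus satisfies $|\nu|\le\Lambda+1$. Concavity gives $t\,h_0'(t)\le t\nu$ almost everywhere. Integrating by parts,
$$\mathbb E[(t^2-1)h_1]=\mathbb E[t\,h_0'(t)1_S]\le\nu\,\mathbb E[t1_S]=-\nu\,\mathbb E[t1_{S^c}]\le(\Lambda+1)\sqrt\delta.\qquad\square$$

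We now compute the expected effect of the update on the trace and the determinant.

**Lemma 4** *Under A2, for every $k$,*

$$\mathbb E_k\Theta_{k+1}-\Theta_k\le\lambda\big(-\tau\Theta_k+6\Lambda nb+5\Lambda\delta_k\Theta_k\big), \tag{16}$$

*where $\delta_k=e^{(1-\Lambda)/2}+\sqrt{\eta_k}$, and*

$$\mathbb E_k\log\det B_{k+1}-\log\det B_k\ge\lambda\Big(\frac{\mathbb E_k\,c(D_{\rm f})-n\tau/2}{\Lambda}-2n\tau\Big). \tag{17}$$

*Proof* Write $R_kM^{-1}R_k^T=\sum_i\theta_iv_iv_i^T$ with orthonormal $v_i$, so that $\sum_i\theta_i=\Theta_k$. The coordinates $t_i=v_i^T\xi$ of the vector drawn in Step 3 are independent standard normal variables. From (7) and $\operatorname{tr}M^{-1}\le n\kappa$,

$$\Theta_{k+1}\le(1-\lambda\tau)\Theta_k+\lambda\sum_i\theta_i(t_i^2-1)\zeta+\lambda nb.$$

Fix $z_k$, $s$ and all coordinates other than $t_i$. By (2), the second derivative of $D_{\rm s}$ with respect to $t_i$ is at most $bs^2\|R_k^{-1}v_i\|_M^2\le b/\theta_i$. The constant $\Lambda$ in $\zeta$ contributes nothing in expectation. Lemma 3, Jensen's inequality and Lemma 1(i) give

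$$\mathbb E_k[(t_i^2-1)\zeta]\le5\Lambda\big(b/\theta_i+\mathbb P_k(D_{\rm s}\le1-\Lambda)^{1/2}\big)\le5\Lambda(b/\theta_i+\delta_k).$$

Multiplying by $\theta_i$ and summing proves (16).

For (17), we use (8) and the inequality $\log(1+t)\ge t-t^2$ for $t\ge-1/2$ to obtain

$$\log\det B_{k+1}-\log\det B_k\ge\lambda\operatorname{tr}W_k-\lambda^2\|W_k\|_F^2. \tag{18}$$

Since $\mathbb E\|\xi\xi^T-I\|_F^2=n^2+n$, we have $\lambda\,\mathbb E_k\|W_k\|_F^2\le16\lambda\Lambda^2n^2=n\tau$.

Define $\psi(s)=\mathbb E_k\,c(V(z_k+sR_k^{-1}\xi)-V(z_k))$. Differentiating the Gaussian density of $s\xi$ shows that

$$s\psi'(s)=\mathbb E_k\big[(|\xi|^2-n)\,c(V(z_k+sR_k^{-1}\xi)-V(z_k))\big].$$

For a short direction, $s$ has density $1/(\Lambda s)$ on $[e^{-\Lambda},1]$. Therefore

$$\mathbb E_k\operatorname{tr}W_k=\frac{\psi(1)-\psi(e^{-\Lambda})}{\Lambda}-n\tau,\qquad \psi(1)=\mathbb E_k\,c(D_{\rm f}). \tag{19}$$

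It remains to bound $\psi(e^{-\Lambda})$. The changes $D_\pm=V(z_k\pm d)-V(z_k)$ satisfy $D_++D_-\le b\|d\|_M^2$. The same bound holds for $c(D_+)+c(D_-)$. Indeed, if both changes are at least $-\Lambda$, truncation cannot increase them. Otherwise the truncated sum is at most $1-\Lambda\le0$. By the symmetry of $d$, (8) and (14),

$$\psi(e^{-\Lambda})\le\tfrac12be^{-2\Lambda}\operatorname{tr}(MB_k^{-1})\le\frac{n\kappa^2e^{-2\Lambda}}{2\lambda}\le\frac{n\tau}2.$$

Substituting in (18) and (19) proves (17). □

By (16), the scaling cannot remain much larger than $M$. By (17), its determinant grows whenever full directions increase the truncated objective appreciably on average. These two facts together control both remaining quantities.

**Lemma 5** *Under A1 and A2, with $\Theta_*=600\Lambda nb/\tau$,*

$$\mathbb P(\Theta_K>\Theta_*)\le0.05,\qquad \bar p\le7n\tau\Lambda.$$

*Proof* Let $U_k=\log(1+\Theta_k/\Theta_*)$. Concavity of the logarithm and (16) give

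$$\mathbb E_kU_{k+1}-U_k\le\lambda\Big(-\tau\frac{\Theta_k}{\Theta_*+\Theta_k}+\frac\tau{100}+5\Lambda\delta_k\Big).$$

Lemma 2 and (14) imply $5\Lambda\bar\delta\le\tau/100$. Since $\Theta_0\le nb$, we also have $U_0\le1\le\lambda\tau T/200$. Summing over $k$,

$$\mathbb E\,U_T+\lambda\tau T\;\mathbb E\frac{\Theta_K}{\Theta_*+\Theta_K}\le\frac{\lambda\tau T}{40}. \tag{20}$$

The first assertion follows from Markov's inequality.

The arithmetic–geometric mean inequality gives $\det(M^{-1}B_T)\le(\Theta_*e^{U_T}/n)^n$, while $\det(M^{-1}B_0)\ge(b/\kappa^2)^n$. By (20), (14) and $\lambda\tau T\ge200\Lambda$,

$$\mathbb E\log\det B_T-\log\det B_0\le n\Big(\frac{\lambda\tau T}{40}+\log\frac{600\Lambda\kappa^2}{\tau}\Big)\le n\lambda\tau T.$$

Comparing with the sum of (17), we find that the average of $\mathbb E_k\,c(D_{\rm f})$ over the run is at most $3n\tau\Lambda+n\tau/2\le4n\tau\Lambda$. Lemma 1(iii) and Lemma 2 then give

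$$\bar p\le\frac{4n\tau\Lambda+\tau/1000}{1-e^{-1}}\le7n\tau\Lambda.\qquad\square$$

### 3.3 Proof of Theorem 1

Let $\Gamma_k=6\sqrt{n\eta_k}+\sqrt{2\Lambda}\,p_k+e^{-\Lambda}$. Lemmas 2 and 5, together with (14), give $\bar\Gamma\le10n\tau\Lambda^{3/2}$ and $2\bar p+2\bar\eta\le10^{-3}$.

The value $\Theta_k$ is determined at the start of iteration $k$, and $K$ is independent of the run. We apply Proposition 1 conditionally on each history with $\Theta_k\le\Theta_*$, and then average over $k$. This gives

$$\mathbb P\big(\hat y\text{ violates }(3)\big)\le0.05+0.01+10^{-3}+8\bar\Gamma\sqrt{\frac{\Theta_*}{\beta\varepsilon_H}}.$$

Since $\Theta_*/(\beta\varepsilon_H)=600\Lambda n\omega/\tau$, the last term is at most

$$80\sqrt{600\,n^3\Lambda^4\omega\tau}=80\sqrt{600}\cdot10^{-5}<0.02.$$

The failure probability is therefore below $1/10$.

Each iteration evaluates $f$ at $\ell+2$ points. By (5), the expected total is

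$$(m+2)T=O\Big(\frac{\Lambda^2\beta\Delta}{\tau^2}+\frac{n^2\Lambda^6}{\tau^4}\Big).$$

Substituting the values of $\beta$ and $\tau$ gives (9). □

## 4 Implementation and consequences

### 4.1 Cost and additional directions

Each trial direction requires one triangular solve, and each iteration requires one Cholesky factorization. Since $m\ge n$, the expected work apart from the evaluations is $O(n^2)$ times (9). Here we count exact real operations, elementary functions and scalar random draws at unit cost.

The proofs use Step 4 only through the inequality $f(x_{k+1})\le f(z_k)$. Step 4 may therefore include any search that does not increase $f$, at the additional cost of that search. In particular, it may use the combinations of gradient, Newton and negative curvature directions proposed in [1].

### 4.2 Strict saddle problems and general norms

For the strict saddle functions of Ge et al. [6], approximate second-order critical points lie near local minimizers. When those minimizers are global, Theorem 1 gives a conclusion that makes no reference to a metric.

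**Corollary 1** *Let $F$ satisfy (2) with $M=I$, and suppose that every point satisfying (3) for $F$ with $M=I$ has value at most $\inf F+\delta$. Let $f(x)=F(Ax)$ satisfy A1, where $A$ is an unknown square matrix with singular values in $[\kappa^{-1/2},\kappa^{1/2}]$. Then the best output of $j$ independent runs has value at most $\inf f+\delta$ with probability at least $1-10^{-j}$.*

*Proof* Assumption A2 holds for $f$ with $M=A^TA$. A point $y$ is critical for $f$ in this metric exactly when $Ay$ is critical for $F$ in the Euclidean metric. Theorem 1 applies to each run. □

The unknown norm need not come from an inner product.

**Corollary 2** *Assume A1. Suppose that (2) holds with $\|\cdot\|_M$ replaced by an unknown norm satisfying $\kappa^{-1/2}|u|\le\|u\|\le\kappa^{1/2}|u|$. Run the algorithm with $nL_1$, $n^{3/2}L_2$ and $n\kappa$ in place of $L_1$, $L_2$ and $\kappa$. Then, with probability at least $9/10$,*

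$$|g(\hat y)^Tu|\le\varepsilon_g\|u\|\quad\text{and}\quad u^TH(\hat y)u\ge-\varepsilon_H\|u\|^2\qquad\text{for all }u.$$

*Proof* John's ellipsoid theorem provides $M\succ0$ with $\|u\|_M\le\|u\|\le\sqrt n\,\|u\|_M$. This matrix satisfies A2 with the enlarged constants, and (3) implies the stated inequalities. □

### 4.3 Comparison with a trust-region method

Standard methods can actually require a power of $\kappa$ iterations. Consider the Euclidean trust-region Newton method with initial radius $\sqrt2$. Assume, as is customary, that it accepts a step and keeps the radius when the ratio of actual to predicted reduction lies in $[1/4,3/4]$.

Fix a smooth, compactly supported function $\varphi$ with $\varphi(t)=-t$ on $[-1,2]$, and let

$$f(t,u)=\varphi\Big(\frac{t}{\sqrt\kappa}\Big)-\frac{\sin(2\pi u)}{2\pi\sqrt\kappa},\qquad M=\operatorname{diag}(\kappa^{-1},1).$$

Assumptions A1 and A2 hold with $\Delta$, $L_1$ and $L_2$ independent of $\kappa$.

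At each point $(j,j)$ with integer $0\le j\le\sqrt\kappa$, the gradient is $-\kappa^{-1/2}(1,1)^T$ and the Hessian vanishes. The step is $(1,1)^T$, and the reduction ratio is $1/2$. Starting from the origin, the method visits all these points, and $\|g\|_{M^{-1}}\ge1$ at each of them. For fixed tolerances with $\varepsilon_g<1$, it thus needs at least $\sqrt\kappa$ iterations. On the same problems, (9) is polynomial in $\log\kappa$.

## 5 Conclusions

For functions bounded below with globally Lipschitz gradient and Hessian, an unknown linear scaling does not affect whether approximate second-order critical points can be computed in randomized polynomial time. Its condition number enters the cost only through a power of its logarithm, even though criticality is measured in the unknown metric.

The result has limitations. The algorithm needs upper bounds on the problem constants, and it does not certify its output. The degree of (9) in $n$ and $\log\kappa$ is large. For $\varepsilon_g=\varepsilon$ and $\varepsilon_H$ of order $\sqrt\varepsilon$, the bound has order $\varepsilon^{-3}$ up to logarithms, compared with $\varepsilon^{-3/2}$ when the metric is known. We leave open whether the latter order can be attained in time polynomial in $n$ and $\log\kappa$, and whether the Lipschitz condition on the gradient can be removed.
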